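\documentclass{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Sharp firing rate bounds for periodic states in finite networks of excitable neurons with step pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Periodic states are studied in networks of $N\ge 3$ identical excitable quadratic integrate-and-fire neurons, globally coupled by excitatory step pulses. We consider the states in which every neuron fires once per period and at least three firing phases are distinct. Dipoppa, Krupa, Torcini and Gutkin observed numerically, for five neurons, that the splay state is slower than the periodic states around it. We prove a sharp global form of this observation for every $N\ge3$, every pulse amplitude and duration, and any number of overlapping pulses. There are at most two splay states. If one pulse can bring a resting neuron to threshold, there is exactly one, and no state of the above kind has a lower firing rate. If there are two, no such state has a rate strictly between theirs. The proof rests on a sharp inequality for Hill's equation with a potential that omits an interval of values and jumps across it a bounded number of times. Two examples mark the limits of the result. A two-cluster state can be slower than the unique splay state. For trapezoidal pulses, a state with $N$ distinct phases can be slower than every splay state, and in suitably large networks this happens with an arbitrarily small ratio of rise time to pulse width.
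\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{FIRING RATE BOUNDS FOR PERIODIC STATES}{FIRING RATE BOUNDS FOR PERIODIC STATES}

\section{Introduction}
Recurrent excitation can keep a network of excitable neurons firing, although each neuron would be silent on its own. In an infinite network of quadratic integrate-and-fire (QIF) neurons, the rate of asynchronous persistent activity solves a scalar self-consistency equation \cite{HM}. A finite network of identical QIF neurons behaves differently. It has the constants of motion found by Watanabe and Strogatz \cite{WS}, so its periodic solutions come in continuous families, and the rate at which it settles depends on the initial condition. It is then natural to ask which rates can occur.

The most symmetric periodic solution is the {\it splay state}, in which the neurons fire in turn at equal intervals. Much of the work on splay states in pulse-coupled networks concerns their Floquet spectrum, see for instance \cite{OPT}. The Watanabe--Strogatz reduction has been applied to smoothly coupled theta neurons in \cite{Laing}, and periodic solutions of two excitable neurons with delayed $\delta$-pulses are computed in \cite{LK}.

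Our starting point is the paper of Dipoppa, Krupa, Torcini and Gutkin \cite{DKTG}, who studied excitable QIF neurons coupled by step pulses of finite duration. They found numerically at most two splay states for given parameters, and a continuous family of periodic states around the faster one. In \S6 of their paper they sampled $10{,}000$ members of this family in a network of five neurons, and the splay state had the lowest firing rate of all.

Here we show that this observation reflects a global inequality. It holds for every $N\ge3$, every pulse amplitude and duration, and every periodic state in which each neuron fires once per period and at least three firing phases are distinct. The state need not be stable or close to a splay state, and its pulses may overlap in any pattern. Among such states with a given period and pulse amplitude, the splay state needs the longest pulses. Consequently, when a single pulse can bring a resting neuron to threshold, the splay rate is the exact minimum of the firing rate. When there are two splay states, their rates are the exact edges of a forbidden band. We determine all cases of equality. We also show by examples that the minimality fails if two distinct phases are allowed in place of three, or if the step pulse is replaced by a trapezoid.

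The QIF equation is the Riccati form of Hill's equation, and the closest earlier results belong to that subject. Petty and Barry \cite{PB} for positive potentials, and Schwartz \cite{Sch} in general, proved that $P\int_0^P q\le\pi^2$ when all solutions of $\varphi''+q\varphi=0$ are antiperiodic with one zero per period $P$ (see \cite{Tab} for the history). This is a form of the planar Blaschke--Santal\'o inequality. For the network it gives the mean-field bound, which is attained only when the synaptic current is constant. The polygonal versions of Tabachnikov \cite{Tab} and of Meyer and Reisner \cite{MR} correspond, for centrally symmetric polygons, to potentials made of $\delta$-functions on a zero background. Exner \cite{Ex} proved that equally spaced attractive $\delta$-wells on a loop maximize the lowest periodic eigenvalue. His proof uses the positivity of the ground state and the convexity of the Green's function. Neither is available for antiperiodic conditions and wells of finite width that may overlap.

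Our inequality, Theorem \ref{th-gap}, covers this case, and to our knowledge it is new. We use the classical amplitude--phase form of the solutions \cite{Milne}. The trial functions are cut from the amplitudes of a whole family of two-level potentials, and a continuity argument selects the member of the family that fits the given spike train.

In \S2 we describe the model and its relation with Hill's equation. The splay states are determined in \S3, and the bound on the firing rate is derived in \S4. In \S5 we construct the periodic states near a splay state. The two counterexamples are given in \S6, and \S7 collects the conclusions. The proof of a lemma used in \S3 is in \S A, and the proof of Theorem \ref{th-gap} is in \S B.

\section{Model and Periodic States}
We take the model of \cite{DKTG}, with time measured in units of the membrane time constant:
\begin{equation}\label{QIF}
\frac{dv_i}{dt}=v_i^2-1+I(t),\qquad i=1,\dots,N,\qquad N\ge3 .
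\end{equation}
A neuron fires when its potential reaches $+\infty$, and it restarts from $-\infty$. Without input it rests at $v=-1$ and has its threshold at $v=1$. Each spike sends to all neurons a step pulse of amplitude $J>0$ and duration $T_s>0$, so that
\begin{equation}\label{PSP}
I(t)=J\cdot\#\{\mbox{spikes emitted in the network during }(t-T_s,t]\}.
\end{equation}
The total coupling is $G=NJT_s$.

A {\it periodic state} of period $P$ is a solution, defined for all times, in which neuron $j$ fires exactly at the times $t_j+P\mathbb{Z}$. Its firing rate is $\nu=1/P$, and $\int_0^PI=G$. The state is {\it nondegenerate} if at least three of the $t_j$ are distinct modulo $P$. It is a {\it splay state} if the $t_j$ are equally spaced, at distance $T=P/N$. States that differ by a time shift or a relabeling are identified.

\paragraph*{Hill's equation}
Put $q=I-1$. The substitution $v=-\varphi'/\varphi$ turns $v'=v^2+q$ into
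\begin{equation}\label{Hill}
\varphi''+q(t)\varphi=0 ,
\end{equation}
and the firing times of $v$ are the zeros of $\varphi$. All potentials $q$ below are periodic, piecewise continuous and right continuous.

We call a $P$-periodic potential {\it closed} if every nonzero real solution of \eqref{Hill} satisfies $\varphi(t+P)=-\varphi(t)$ and has exactly one zero per period. We call it {\it admissible} if
\[
Q_q[\psi]=\int_0^P\left(|\psi'|^2-q|\psi|^2\right)dt\ge0
\]
for every complex $\psi\in H^1_{\rm loc}(\mathbb{R})$ with $\psi(t+P)=-\psi(t)$.

\begin{lemma}\label{lem-hill}
Let $q$ and $\tilde q$ be $P$-periodic.
\begin{enumerate}
\item[(a)] If \eqref{Hill} has three real solutions with zero sets $t_j+P\mathbb{Z}$, where $t_1,t_2,t_3$ are distinct modulo $P$, then $q$ is closed.
\item[(b)] A closed potential is admissible.
\item[(c)] If $q\le\tilde q$ and both are closed, then $q=\tilde q$.
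\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi_j$ be the three solutions. Since $\varphi_j(\cdot+P)$ vanishes at $t_j$, it is a multiple of $\varphi_j$. The monodromy matrix thus has three distinct eigendirections and is scalar. Its determinant is one and $\varphi_1$ changes sign once per period, so it equals $-{\rm Id}$. By Sturm's separation theorem, every solution independent of $\varphi_1$ has exactly one zero between $t_1$ and $t_1+P$.

(b) It suffices to consider real $\psi$. Such a function vanishes at some $t_0$, and then at $t_0+P$. The solution of \eqref{Hill} that vanishes at $t_0$ is a Dirichlet eigenfunction on $[t_0,t_0+P]$ with eigenvalue zero and no interior zeros. Hence zero is the lowest Dirichlet eigenvalue, and $Q_q[\psi]\ge0$.

(c) For a nonzero real solution $\varphi$ of \eqref{Hill} we have $0=Q_q[\varphi]\ge Q_{\tilde q}[\varphi]\ge0$. Therefore $\int_0^P(\tilde q-q)\varphi^2=0$.
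\end{proof}

Thus the potential of a nondegenerate periodic state is closed. Conversely, suppose that the potential built from the spike times $t_j+P\mathbb{Z}$ is closed. Then the solutions of \eqref{Hill} that vanish at $t_1,\dots,t_N$ form a periodic state. Neither statement depends on the shape of the pulses.

\paragraph*{The mean-field bound}
For an admissible potential, the choice $\psi=e^{i\pi t/P}$ gives the inequality of \cite{PB,Sch},
\begin{equation}\label{mf}
\int_0^Pq\,dt\le\frac{\pi^2}{P},\qquad\mbox{that is,}\qquad G\le P+\frac{\pi^2}{P}.
\end{equation}
A null vector of a nonnegative form $Q_q$ solves \eqref{Hill}, so equality holds only for $q\equiv\pi^2/P^2$. The equation $G=P+\pi^2/P$ is the self-consistency equation of the infinite network \cite{HM,DKTG}. Our aim is to replace \eqref{mf} by the optimal inequality for $N$ neurons.

\section{Splay States for Step Pulses}
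In a splay state with $T_s=MT+T_0$, where $M$ is an integer and $0\le T_0<T$, the current equals $(M+1)J$ for a time $T_0$ after each spike, and $MJ$ until the next spike. We therefore begin with potentials that alternate between two values.

\subsection{Two-level potentials}
Fix real numbers $a<b$ with $b>0$. For $\zeta$ in the open upper half-plane $\mathbb{H}$ write
\[
\zeta=(D+iu)^2,\qquad D,u>0,\qquad E=|\zeta|=D^2+u^2 .
\]
The pair $(D,E)$ is a smooth system of coordinates on $\mathbb{H}$.

\paragraph*{High and low phases}
Let $C_c$ and $S_c$ solve $y''+cy=0$ with initial data $(1,0)$ and $(0,1)$. Put
\[
\psi_+=C_b+(u+iD)S_b,\qquad \psi_-=C_a+(-u+iD)S_a,\qquad R_\pm=|\psi_\pm| .
\]
From $C_c^2+cS_c^2=1$ we obtain
\[
R_+^2-1=S_b\,[\,2uC_b+(E-b)S_b\,],\qquad R_-^2-1=S_a\,[-2uC_a+(E-a)S_a\,].
\]
The ratio $C_c/S_c$ has derivative $-S_c^{-2}$. It decreases from $+\infty$ to $-\infty$ on $(0,\pi/\sqrt c)$ if $c>0$, and from $+\infty$ to $\sqrt{-c}$ on $(0,\infty)$ if $c\le0$. On these intervals we define $L_\pm(\zeta)$ by
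\begin{equation}\label{Lpm}
\frac{C_b}{S_b}(L_+)=\frac{b-E}{2u},\qquad \frac{C_a}{S_a}(L_-)=\frac{E-a}{2u}.
\end{equation}
For $a\le0$ the second equation is solvable because $E-a-2u\sqrt{-a}=D^2+(u-\sqrt{-a})^2>0$. The times $L_\pm$ are smooth in $\zeta$. We have $R_+>1$ on $(0,L_+)$, $R_-<1$ on $(0,L_-)$, and $R_\pm=1$ at the endpoints.

The quantities ${\rm Im}(\bar\psi_\pm\psi_\pm')=D$ and $|\psi_\pm'|^2+c|\psi_\pm|^2=E+c$ are conserved, where $c=b$ for $\psi_+$ and $c=a$ for $\psi_-$. Hence, on $[0,L_\pm]$,
\begin{equation}\label{energy}
(\arg\psi_\pm)'=\frac{D}{R_\pm^2},\qquad (R_\pm')^2+U(R_\pm)=E,
\end{equation}
where
\[
U(R)=\frac{D^2}{R^2}+c(R)(R^2-1),\qquad c(R)=\left\{\begin{array}{ll} b,& R\ge1,\\ a,& R<1.\end{array}\right.
\]
On each side of $R=1$ the function $U$ is convex in $R^2$. Moreover $U(1)<E$, and $U\to\infty$ as $R\to0$ or $R\to\infty$. So $U=E$ has one simple root on each side. Since $(E+c)^2-4cD^2=|\zeta-c|^2$, these roots are given by
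\begin{equation}\label{turn}
R_{\min}^2=\frac{2D^2}{E+a+|\zeta-a|},\qquad R_{\max}^2=\frac{E+b+|\zeta-b|}{2b}.
\end{equation}
The amplitude obeys $R''=-U'(R)/2$. Thus $R_\pm$ moves monotonically from $1$ to its turning point, reaches it at time $L_\pm/2$, and returns symmetrically.

\paragraph*{Phase advance}
Let $L=L_++L_-$. Let $q_\zeta$ be the $L$-periodic potential equal to $b$ on $[0,L_+)$ and to $a$ on $[L_+,L)$. By the symmetry just noted, $\psi_\pm'/\psi_\pm=\mp u+iD$ at time $L_\pm$. Therefore translates of $\psi_+$ and $\psi_-$, multiplied by constants of modulus one, join into a solution $\psi_\zeta$ of \eqref{Hill} for $q_\zeta$. It satisfies
\[
\psi_\zeta(0)=1,\qquad \psi_\zeta'(0)=u+iD,\qquad \psi_\zeta(t+L)=e^{i\theta}\psi_\zeta(t),
\]
where $\theta=\int_0^L DR^{-2}\,dt$ and $R=|\psi_\zeta|$. From \eqref{Lpm},
\[
\psi_+(L_+)=\frac{S_b(L_+)}{2u}\,(b-\bar\zeta),\qquad \psi_-(L_-)=\frac{S_a(L_-)}{2u}\,(\zeta-a).
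\]
Since ${\rm Im}\,\psi_\pm>0$ on $(0,L_\pm]$, it follows that
\begin{equation}\label{theta}
\theta(\zeta)=\arg(b-\bar\zeta)+\arg(\zeta-a),
\end{equation}
with both arguments in $(0,\pi)$. This is the sum of the angles at $a$ and $b$ in the triangle with vertices $a,b,\zeta$.

By the inscribed angle theorem, the set
\[
\mathcal{A}=\{\zeta\in\mathbb{H}:\ \theta(\zeta)=\pi/N\}
\]
is a circular arc, which we orient from $a$ to $b$. Let $\Delta$ be the open disc bounded by its circle. In $\mathbb{H}$ we have $\theta<\pi/N$ inside $\Delta$ and $\theta>\pi/N$ outside $\overline\Delta$. Since $N\ge3$, the center of $\Delta$ lies strictly below the real axis.

\paragraph*{Action}
Define
\[
W(\zeta)=\int_0^L(R')^2\,dt=2\int_{R_{\min}}^{R_{\max}}\sqrt{E-U(R)}\,dR .
\]
The turning points are simple and the last integrand vanishes there. Differentiation under the integral gives $\partial W/\partial E=L/2$ and $\partial W/\partial D=-\theta$. For a fixed $P>0$ we set
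\begin{equation}\label{Phi}
\Phi_P(\zeta)=2\pi D-PE+2NW,
\end{equation}
so that
\begin{equation}\label{dPhi}
d\Phi_P=2(\pi-N\theta)\,dD+(NL-P)\,dE .
\end{equation}
The properties of the arc that we need are proved in \S A.

\begin{lemma}\label{lem-arc}
\begin{enumerate}
\item[(a)] If $\zeta\in\mathcal{A}$ and $P=NL(\zeta)$, then $q_\zeta$ is closed for the period $P$, and $\int_0^Pq_\zeta=\Phi_P(\zeta)$.
\item[(b)] If $\zeta\to c$ in $\mathbb{H}$, where $c\in\{a,b\}$ and $c>0$, then $R_{\min}\to1$, $R_{\max}\to1$ and $W\to0$.
\item[(c)] Along $\mathcal{A}$, $NL$ decreases strictly to $\pi/\sqrt b$. It starts from $\pi/\sqrt a$ if $a>0$, and from $+\infty$ if $a\le0$.
\item[(d)] If $a\ge0$, then $E$ increases strictly along $\mathcal{A}$. If $a<0$, then $E$ decreases strictly up to a point $\zeta_0\in\mathcal{A}$ and increases strictly after it.
\end{enumerate}
\end{lemma}

By (c), whenever $a<\pi^2/P^2<b$ there is a unique point $\zeta_P\in\mathcal{A}$ with $NL(\zeta_P)=P$.

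\subsection{Branches of splay states}
We can now describe all splay states, with any number of overlaps. Define
\begin{equation}\label{sinf}
\sigma_\infty=\frac{2}{\sqrt{J-1}}\arctan\frac{1}{\sqrt{J-1}}\quad\mbox{if }J>1,\qquad \sigma_\infty=\infty\quad\mbox{if }J\le1 .
\end{equation}
This is the time that a current $J$ takes to bring a neuron from rest to threshold.

\begin{theorem}\label{th-splay}
Fix $N\ge3$ and $J>0$. For each $P>0$ there is exactly one duration $T_s=\sigma(P)$ for which \eqref{QIF}--\eqref{PSP} has a splay state of period $P$. The function $\sigma$ is continuous. For some $P_c>0$, it decreases strictly on $(0,P_c]$ from $+\infty$ to a value $\sigma_c$, and it increases strictly on $[P_c,\infty)$ with limit $\sigma_\infty$.

Hence there is no splay state if $T_s<\sigma_c$, there are two if $\sigma_c<T_s<\sigma_\infty$, and there is one otherwise.
\end{theorem}

\begin{proof}
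The possible values of $q$ are the levels $MJ-1$, $M=0,1,\dots$ Given $P$, choose the consecutive levels $a=MJ-1$ and $b=a+J$ with $a\le\pi^2/P^2<b$.

If $a=\pi^2/P^2$, equally spaced spikes with $T_s=MT$ produce the closed potential $q\equiv a$. In this case we set $\zeta_P=a$ and $F(P)=\pi^2/P$. Otherwise, equally spaced spikes with $T_s=MT+L_+(\zeta_P)$ produce the closed potential $q_{\zeta_P}$, and we set $F(P)=\Phi_P(\zeta_P)$. In both cases we obtain a splay state. The duration is unique by Lemma \ref{lem-hill}(c), because the current increases with $T_s$. Integrating the potential over a period gives
\begin{equation}\label{sigma}
NJ\sigma(P)=P+F(P).
\end{equation}

As $P$ increases, $\zeta_P$ runs backwards along a chain of arcs that join consecutive levels. By Lemma \ref{lem-arc}(b,c), both $\zeta_P$ and $F$ are continuous at the junctions. On each arc $P=NL$ and $N\theta=\pi$, so \eqref{Phi} and \eqref{dPhi} give
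\begin{equation}\label{slope}
dF=-E\,dP,\qquad NJ\,d\sigma=(1-E)\,dP,\qquad E=|\zeta_P| .
\end{equation}
The last arc has $-1\le a\le0<b$. By Lemma \ref{lem-arc}(d), $E$ decreases strictly from $+\infty$ as $P$ grows. If $a=0$ on the last arc, it decreases all the way to $0$. If $a<0$, it decreases to $|\zeta_0|<|a|$ and afterwards stays below $|a|\le1$. So $1-E$ vanishes exactly once and changes sign there, which defines $P_c$.

As $P\to0$ we have $\sigma\ge MP/N\to\infty$, since $M\sim\pi^2/(JP^2)$. As $P\to\infty$, $\zeta_P$ tends to the endpoint $a$ of the last arc. If $J\le1$, that arc has $M\ge1$, and $\sigma\ge P/N\to\infty$. If $J>1$, it has $M=0$, $a=-1$ and $b=J-1$. Then $\sigma=L_+$, and \eqref{Lpm} gives $\sqrt b\cot(\sqrt b\,\sigma)\to(b-1)/2$. This is equivalent to $\sigma\to\sigma_\infty$.
\end{proof}

\section{Bound on the Firing Rate}
In a general periodic state the current may visit many levels, in an irregular order. We will use only two of its features: it never takes values between two consecutive levels, and it jumps upwards at most $N$ times per period. The following inequality, proved in \S B, requires nothing more.

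\begin{theorem}\label{th-gap}
Let $N\ge3$ and $a<\pi^2/P^2<b$. Let $q$ be an admissible $P$-periodic potential that takes no value in $(a,b)$. Suppose that the set $\{q\ge b\}\subset\mathbb{R}/P\mathbb{Z}$ consists of at most $N$ intervals. Then
\[
\int_0^Pq\,dt\le\int_0^Pq_{\zeta_P}\,dt=\Phi_P(\zeta_P),
\]
with equality if and only if $q$ is a translate of $q_{\zeta_P}$.
\end{theorem}

\subsection{Excitable neurons}
Our main result follows.

\begin{theorem}\label{th-main}
Let $N\ge3$, $J>0$ and $T_s>0$. Every nondegenerate periodic state of \eqref{QIF}--\eqref{PSP} with period $P$ satisfies
\begin{equation}\label{main}
T_s\le\sigma(P).
\end{equation}
Equality holds if and only if the state is a splay state or its current is constant. In particular, the firing rate $\nu$ of every nondegenerate periodic state obeys the following bounds.
\begin{enumerate}
\item[(i)] If $T_s\ge\sigma_\infty$ and $\nu_1$ is the rate of the unique splay state, then $\nu\ge\nu_1$.
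\item[(ii)] If $\sigma_c<T_s<\sigma_\infty$ and $\nu_2<\nu_1$ are the rates of the two splay states, then $\nu\ge\nu_1$ or $\nu\le\nu_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem-hill} the potential $q=I-1$ is admissible, and $\int_0^Pq=NJT_s-P$. In view of \eqref{sigma} we must show that $\int_0^Pq\le F(P)$. Choose consecutive levels with $a\le\pi^2/P^2<b$.

If $a=\pi^2/P^2$, the claim is \eqref{mf}, and equality forces a constant current. Otherwise we apply Theorem \ref{th-gap}. Its hypotheses hold because $q$ can enter the set $\{q\ge b\}$ only at a firing time. In the case of equality, $q$ has $N$ equally spaced upward jumps per period, and these must be the $N$ firing times.

Conversely, a splay state gives equality by the definition of $\sigma$. A constant current $MJ$ implies $\pi^2/P^2=MJ-1$ and $T_s=MP/N=\sigma(P)$. Statements (i) and (ii) follow from \eqref{main} and the shape of $\sigma$ given by Theorem \ref{th-splay}.
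\end{proof}

The states with constant current are easily listed. The current is constant exactly when the firing times, counted with multiplicity modulo $P$, are invariant under the shift by $T_s$. In that case $T_s=MP/N$ for an integer $M$. The shift has order $N/d$, where $d=\gcd(M,N)$. So the neurons form $d$ equally spaced groups of $N/d$ members each, with arbitrary offsets between the groups. A nondegenerate state other than the splay state can therefore share the splay rate only if $T_s=MT$ with $\gcd(M,N)>1$.

The simulations in \cite[\S6]{DKTG} use $N=5$, $J=15$ and $T_s=3$ ms. With the time constant of $20$ ms quoted elsewhere in that paper, \eqref{sinf} gives $\sigma_\infty\approx2.79$ ms. Thus case (i) applies. Here $T_s$ is not a multiple of $T$: that would give $T_s=M\pi/(5\sqrt{15M-1})$, which exceeds $0.15$ (that is, $3$ ms) for every $M\ge1$. Hence the splay state is strictly slower than every other nondegenerate periodic state of that network.

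\subsection{Delays, oscillatory neurons and inhibition}
The proof of \eqref{main} does not use the position of a pulse relative to its spike. The inequality therefore remains true if the pulse of each neuron has its own delay and its own duration, the same for all targets, and $T_s$ denotes the mean duration. Theorem \ref{th-gap} also applies to neurons that fire spontaneously, with either sign of the coupling.

\begin{corollary}\label{cor-osc}
Replace the constant $-1$ in \eqref{QIF} by $\eta>0$, and let $J\ne0$ have either sign. For every $N\ge3$ and $T_s>0$ there is exactly one splay state, and no nondegenerate periodic state has a lower firing rate.
\end{corollary}

\begin{proof}
Define $F$ as in the proof of Theorem \ref{th-splay}, now with the levels $\eta+J\mathbb{Z}$. The potential $q=\eta+I$ jumps upwards only at the beginning of a pulse if $J>0$, and only at the end of one if $J<0$. As before, every nondegenerate periodic state satisfies
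\[
NJT_s\le F(P)-\eta P .
\]
The right side is continuous, and it is strictly decreasing because $dF=-E\,dP$. It runs from $+\infty$ to $-\infty$, because $|F(P)-\pi^2/P|\le|J|P$. So equality holds for exactly one period $P_1$, and $P\le P_1$.

Equally spaced spikes produce a $T$-periodic potential that is constant, or takes two adjacent levels on two complementary intervals. After suitable translations, such potentials are ordered by their means and determined by them. The one with mean $F(P)/P$ is closed, and by Lemma \ref{lem-hill}(c) no other is. Hence a splay state exists for $P=P_1$ and for no other period.
\end{proof}

\section{Periodic States near a Splay State}
We next check that the family seen numerically in \cite{DKTG}, and expected from the arguments of \cite{WS}, does exist. Theorem \ref{th-main} then tells on which side of the splay rate it lies.

\begin{proposition}\label{prop-family}
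Let $N\ge4$. Consider a splay state of \eqref{QIF}--\eqref{PSP} with period $P_*\ne P_c$ and nonconstant current. Set $s_N=1$. For all $(s_3,\dots,s_{N-1})$ close enough to $(3/N,\dots,(N-1)/N)$, there is a periodic state with firing times $t_j=Ps_j$, where $(s_1,s_2,P)$ is close to $(1/N,2/N,P_*)$. Unless it is the splay state itself, this state is strictly faster than the splay state if $P_*<P_c$, and strictly slower if $P_*>P_c$.
\end{proposition}

\begin{proof}
Treat $T_s$ as a variable. At the splay state the $2N$ jumps of the current are distinct. So the monodromy matrix $\mathcal{M}\in SL(2,\mathbb{R})$, based at a time between jumps, is a smooth function of $(s_1,\dots,s_{N-1},P,T_s)$ nearby. Let $\psi=\psi_{\zeta_{P_*}}$. By variation of constants, the first-order change of $\mathcal{M}$ at fixed $P$ is an invertible linear function of
\[
\left(\int\delta q\,\psi^2,\ \int\delta q\,|\psi|^2\right)\in\mathbb{C}\times\mathbb{R},
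\]
where the integrals run over one period.

Recall that $|\psi|=1$ at every jump. The derivative with respect to $T_s$ therefore has second component $NJ\ne0$. The derivative with respect to $t_j$ is
\[
\left(J\psi(t_j)^2(e^{2i\chi}-1),\ 0\right),
\]
where $\chi$ is the phase gained by $\psi$ during one pulse. Since $T_s$ is not a multiple of $P_*$, $\chi$ is not a multiple of $\pi$. Moreover $\psi(t_2)^2/\psi(t_1)^2=e^{2\pi i/N}$ is not real. Hence the Jacobian of $\mathcal{M}$ with respect to $(s_1,s_2,T_s)$ is invertible.

The equation $\mathcal{M}=-{\rm Id}$ thus determines $s_1$, $s_2$ and $T_s$ as smooth functions of $(P,s_3,\dots,s_{N-1})$. The resulting potentials are closed, since the number of zeros per period is locally constant. When $s_j=j/N$ for all $j\ge3$, the duration obtained is $\sigma(P)$, which is strictly monotone near $P_*$. For nearby $s_j$, the intermediate value theorem gives a period close to $P_*$ at which the duration has its prescribed value. The last assertion follows from Theorem \ref{th-main}, because the current remains nonconstant.
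\end{proof}

In particular, both alternatives in Theorem \ref{th-main}(ii) can occur with strict inequality.

\section{Limits of the Bound}
We now show that the minimality of the splay rate does not extend to states with two firing phases, or to pulses with a finite rise time.

\subsection{Two-cluster states}
\begin{proposition}\label{prop-two}
Let $N\ge3$. For every sufficiently large $J$ there is a duration $T_s>\sigma_\infty$ with the following property. The network \eqref{QIF}--\eqref{PSP} has a periodic state, made of a cluster of $N-1$ neurons and a single neuron, which is strictly slower than the unique splay state.
\end{proposition}

\begin{proof}
Call the cluster $A$ and the single neuron $B$. We look for a cycle with the following order of events: $B$ fires, its pulse ends, $A$ fires after a further time $\pi$, the pulse of $A$ ends, and $B$ fires again.

Put $k=\sqrt{N-1}$, $\varepsilon=1/J$, $y=v/\sqrt J$ and $S=\sqrt J\,T_s$, and use the rescaled time $\sqrt J\,t$. Then $y'=y^2-\varepsilon+n$, where $n$ equals $1$ during the pulse of $B$, $k^2$ during the pulse of $A$, and $0$ otherwise. The limits below hold as $\varepsilon\to0$, uniformly for $S$ in compact subsets of $(0,\pi/(2k))$.
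\begin{enumerate}
\item At the end of its own pulse, $B$ has a negative potential. When $A$ fires, the unscaled potential of $B$ therefore lies in $(-\coth\pi,0)$, so that $y_B\to0$.
\item At the end of the pulse of $A$, we have $y_B\to k\tan kS$ and $y_A\to-k\cot kS$.
\item Neuron $B$ then fires after a rescaled time that tends to $k^{-1}\cot kS$. At that moment $y_A\to-k\sin kS\cos kS$.
\item At the end of the pulse of $B$, we have $y_A\to\tan H(S)$, where
\[
H(S)=S-\arctan(k\sin kS\cos kS)\in(-\pi/2,\pi/2).
\]
\end{enumerate}
No other spikes occur during these steps. The cycle closes if the last value of $y_A$ equals $\sqrt\varepsilon\coth\pi$, for then $A$ fires after an unscaled time $\pi$.

Since $k>1$, the function $H$ is negative for small $S$. It is positive near $\pi/(2k)$. For large $J$, the intermediate value theorem gives a solution $S$ in a fixed compact subinterval, and hence a periodic state with period greater than $\pi$.

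For large $J$ we have $T_s=S/\sqrt J>2/(J-1)>\sigma_\infty$, so the splay state is unique. We also have $NJT_s>2\pi\ge NJ\sigma(\pi)$, by \eqref{mf}. Since $\sigma(P)\to\infty$ as $P\to0$, the splay state has period less than $\pi$.
\end{proof}

\subsection{Pulses with a finite rise time}
Let the current now be $I(t)=\sum w(t-t')$, where the sum runs over all spike times $t'$. Take coprime integers $2\le m<n$, and put
\[
N=m+n,\qquad 0<P\le\frac1N,\qquad G=P+\frac{\pi^2}{P}.
\]
Define the pulse as the convolution
\begin{equation}\label{trap}
w=\frac{G}{N}\,\frac{mn}{P^2}\;\mathbf{1}_{[0,P/m]}*\mathbf{1}_{[0,P/n]} .
\end{equation}
It is a trapezoid with area $G/N$, rise time $P/n$, and width $P/m$ at half height. The ratios $m/n$ of rise time to width are dense in $(0,1)$. For odd $N\ge5$ one may take $m/n=2/(N-2)$, and the shape then approaches a step as $N$ grows.

\begin{proposition}\label{prop-trap}
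The network \eqref{QIF} with the pulses \eqref{trap} has a periodic state of period $P$ with $N$ distinct firing phases. It also has a splay state, and every splay state has period strictly less than $P$.
\end{proposition}

\begin{proof}
Let $m$ neurons fire in turn at the times $(P/m)\mathbb{Z}$, and the other $n$ at the times $s+(P/n)\mathbb{Z}$. Choose $s$ so that no two times coincide. The translates of $\mathbf{1}_{[0,P/m]}$ by $(P/m)\mathbb{Z}$ add up to one almost everywhere. So the first group produces the constant current $Gm/(NP)$, and likewise the second produces $Gn/(NP)$. Hence $q\equiv G/P-1=\pi^2/P^2$. This potential is closed, and we have a periodic state.

For $P'>0$, let $q^{P'}$ be the potential produced by spikes at the times $(P'/N)\mathbb{Z}$. The $N$th Fourier coefficient of $q^P$ on $[0,P]$ is a nonzero multiple of $\sin(\pi N/m)\sin(\pi N/n)$. It does not vanish, since neither $m$ nor $n$ divides $N$. Thus $q^P$ is nonconstant and has integral $\pi^2/P$. By the equality case of \eqref{mf}, it is not admissible. So there is no splay state of period $P$. Inequality \eqref{mf} also excludes all periods $P'$ with $P<P'<\pi^2/P$.

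To exclude longer periods, note that each pulse has area greater than $5$ and duration less than $1$. Let $t'$ be a spike time, and suppose that some neuron does not fire in $[t'-1,t'+2]$. From $v'\ge v^2-1$ we get $v(t')\ge-\coth1>-2$. From $v'\ge I-1$ we then get $v(t'+1)>2$. The neuron fires within a further time ${\rm arccoth}\,2<1$, which is a contradiction. In a splay state of period $P'$, every neuron therefore fires in every closed interval of length $P'/N+3$. Hence $P'\le3N/(N-1)<\pi^2/P$.

It remains to find a splay state. Let $\lambda(P')$ be the lowest antiperiodic eigenvalue of $-d^2/dt^2-q^{P'}$ on $[0,P']$. It is continuous in $P'$, and we have seen that $\lambda(P)<0$. As $P'\to0$ we have $\sup q^{P'}=O(1/P')$, so $\lambda(P')\ge(\pi/P')^2-O(1/P')>0$. Thus $\lambda(P')=0$ for some $P'<P$.

A real eigenfunction for the lowest antiperiodic eigenvalue has exactly one zero per period \cite[Chapter 3]{East}. Its translates by multiples of $P'/N$ solve the same equation. By Lemma \ref{lem-hill}(a), $q^{P'}$ is closed, and it gives a splay state.
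\end{proof}

\section{Conclusions}
For step pulses and $N\ge3$, we have found the optimal finite-size version of the mean-field bound \eqref{mf} on nondegenerate periodic states. The splay states form the boundary of the region of the $(P,T_s)$ plane in which such states can exist. This proves two numerical findings of \cite{DKTG}: there are at most two splay states, and the faster one minimizes the firing rate among the periodic states around it. When one pulse can bring a resting neuron to threshold, the minimum is global among nondegenerate states.

The examples show that this extremal property is not a consequence of the symmetry of the splay state alone. With only two firing phases the monodromy need not be scalar, and slower states appear. With a finite rise time, two interleaved groups of neurons can produce a constant current while the splay state cannot.

Several questions remain open. We have not treated the stability of the states, nor solutions in which a neuron fires at unequal intervals. We do not know the largest firing rate of a periodic state for given $N$, $J$ and $T_s$. Finally, the pulses \eqref{trap} rise before they fall, and it would be interesting to know whether the bound holds for every nonincreasing pulse, such as an exponential one.

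\appendix

\section{Properties of the arc of splay states}
In this Appendix we prove Lemma \ref{lem-arc}.

(a) Every real solution of \eqref{Hill} for $q_\zeta$ is a constant multiple of $R\sin(\arg\psi_\zeta-\beta)$ for some real $\beta$. The amplitude $R$ has period $L$. The argument is strictly increasing and gains $N\theta=\pi$ over any interval of length $P=NL$. Hence $q_\zeta$ is closed. Integration by parts gives $Q_{q_\zeta}[\psi_\zeta]=0$. Since $q_\zeta=c(R)$ almost everywhere, \eqref{energy} yields
\begin{align*}
0&=\int_0^P\left((R')^2+\frac{D^2}{R^2}-q_\zeta R^2\right)dt\\
&=\int_0^P\left((R')^2-U(R)+\frac{2D^2}{R^2}-q_\zeta\right)dt
=2NW-PE+2\pi D-\int_0^Pq_\zeta\,dt .
\end{align*}

(b) As $\zeta\to c>0$, both $E$ and $D^2$ tend to $c$, and both expressions in \eqref{turn} tend to $1$. Then $W\to0$, because its integral over $[R_{\min},R_{\max}]$ has a bounded integrand.

(c) Suppose that $\zeta,\zeta'\in\mathcal{A}$ have the same $L$. The potentials $q_\zeta$ and $q_{\zeta'}$ are then ordered according to the values of $L_+$. By part (a) and Lemma \ref{lem-hill}(c), they coincide. The multipliers $e^{\pm i\pi/N}$ of this potential over the period $L$ are distinct, so $\psi_\zeta=\psi_{\zeta'}$. Comparing derivatives at $0$ gives $\zeta=\zeta'$. Thus $L$ is continuous and injective on $\mathcal{A}$, and hence strictly monotone.

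At a positive endpoint $c$, part (b) and the identity $\pi/N=\int_0^LDR^{-2}\,dt$ give $NL\to\pi/\sqrt c$. At an endpoint $a\le0$ we claim that $(E-a)/(2u)\to\sqrt{-a}$, so that $L_-\to\infty$ by \eqref{Lpm}. For $a<0$ this follows from $E\to|a|$ and $u\to\sqrt{|a|}$. For $a=0$ it follows from $u=\sqrt E\sin(\frac12\arg\zeta)$ and $\arg\zeta\to\pi/N$.

(d) On the circle $\partial\Delta$, the distance from the origin is strictly monotone on each half circle between the nearest and the farthest point. The farthest point lies on the ray from the origin through the center, so it is below the real axis. If $a>0$, the origin is outside $\overline\Delta$ and the nearest point is on the same ray. If $a=0$, the nearest point is the origin. In both cases $E$ is strictly monotone on $\mathcal{A}$, and it runs from $a$ to $b$. If $a<0$, the origin is inside $\Delta$. The nearest point $\zeta_0$ is then on the opposite ray, and so it belongs to $\mathcal{A}$.

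\section{Sharp inequality for potentials that omit an interval}
In this Appendix we prove Theorem \ref{th-gap}. We build a trial amplitude for each $\zeta\in\mathbb{H}$, and show that $\int_0^Pq\le\Phi_P(\zeta)$ whenever the total phase of the trial function is $\pi$. We then find such a $\zeta$ on a path along which $\Phi_P$ is largest at $\zeta_P$.

\paragraph*{High and low intervals}
An interval on which $q\ge b$ has length at most $\pi/\sqrt b$. Otherwise, since $P>\pi/\sqrt b$, it would contain an interval of length $\ell$ with $\pi/\sqrt b<\ell\le P$. One arch of $\sin(\pi t/\ell)$ placed there, extended by zero to a full period and then antiperiodically, would make $Q_q$ negative.

In particular, $q\ge b$ cannot hold everywhere. If $q\le a$ everywhere, the theorem holds with strict inequality. We may therefore assume that $\mathbb{R}/P\mathbb{Z}$ consists of $K$ {\it high} intervals, where $q\ge b$, alternating with $K$ {\it low} intervals, where $q\le a$. Here $1\le K\le N$.

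\paragraph*{Trial functions}
Let $d(t)$ be the distance from $t$ to the nearest endpoint of these intervals. For $\zeta\in\mathbb{H}$ define
\[
r(t)=\left\{\begin{array}{ll}
R_+\big(\min\{d(t),L_+/2\}\big)&\mbox{on the high intervals},\\[3pt]
R_-\big(\min\{d(t),L_-/2\}\big)&\mbox{on the low intervals}.
\end{array}\right.
\]
On a short interval the amplitude turns back before reaching its turning point, and on a long interval it waits there. The function $r$ is positive, Lipschitz and $P$-periodic, and it is jointly continuous in $(\zeta,t)$. It has three further properties.
\begin{enumerate}
\item We have $(r')^2+U(r)=E$ almost everywhere. This follows from \eqref{energy} where $r$ varies, and from $U(R_{\min})=U(R_{\max})=E$ where it is constant.
\item We have $r>1$ inside the high intervals and $r<1$ inside the low ones. Hence $q\,(r^2-1)\ge c(r)(r^2-1)$. Equality holds almost everywhere only if $q=b$ on the high intervals and $q=a$ on the low ones.
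\item We have $\int_0^P(r')^2\le NW$. Indeed, an interval of length $\ell$ contributes
\[
2\int_0^{\min\{\ell,L_\pm\}/2}(R_\pm')^2\,dt\le\int_0^{L_\pm}(R_\pm')^2\,dt .
\]
The total equals $NW$ only if $K=N$, every high interval has length at least $L_+$, and every low interval has length at least $L_-$.
\end{enumerate}

The total phase
\[
\Theta(\zeta)=\int_0^P\frac{D}{r^2}\,dt
\]
is continuous on $\mathbb{H}$. Suppose that $\Theta(\zeta)=\pi$. Then $\psi=r\exp\big(i\int_0^tDr^{-2}\big)$ is antiperiodic. Admissibility and properties 2, 1 and 3, used in this order, give
\begin{align}
0\le Q_q[\psi]&=\int_0^P\left((r')^2+\frac{D^2}{r^2}-q\,(r^2-1)-q\right)dt\nonumber\\
&\le\int_0^P\left((r')^2-U(r)+\frac{2D^2}{r^2}-q\right)dt\nonumber\\
&=2\int_0^P(r')^2\,dt-PE+2\pi D-\int_0^Pq\,dt\nonumber\\
&\le\Phi_P(\zeta)-\int_0^Pq\,dt .\label{trial}
\end{align}

\paragraph*{Choice of a path}
We construct a path $\Gamma\subset\mathbb{H}$ through $\zeta_P$, with both ends tending to the real axis, such that $\Phi_P$ increases strictly before $\zeta_P$ and decreases strictly after it. Two consequences of \eqref{dPhi} are used.
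\begin{itemize}
\item Along $\mathcal{A}$ we have $d\Phi_P=(NL-P)\,dE$. On the part of $\mathcal{A}$ where $E$ increases, Lemma \ref{lem-arc}(c) shows that $\Phi_P$ increases strictly before $\zeta_P$ and decreases strictly after it.
\item Along a half circle $|\zeta|={\rm const}$, traversed clockwise, $D$ increases and $d\Phi_P=2(\pi-N\theta)\,dD$. So $\Phi_P$ increases strictly inside $\Delta$ and decreases strictly outside $\overline\Delta$.
\end{itemize}

{\it Case 1: $a\ge0$.} We take $\Gamma=\mathcal{A}$. By Lemma \ref{lem-arc}(d), $E$ increases along the whole arc.

{\it Case 2: $a<0$, and $\zeta_P$ is at or after $\zeta_0$.} The path follows the circle $|\zeta|=|\zeta_0|$ clockwise from $-|\zeta_0|$ to $\zeta_0$, and then follows $\mathcal{A}$ to $b$. The first part lies in $\Delta$, except for $\zeta_0$, because $\zeta_0$ is the unique point of $\partial\Delta$ nearest to the origin.

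{\it Case 3: $a<0$, and $\zeta_P$ is before $\zeta_0$.} Put $E_P=|\zeta_P|$, so that $|\zeta_0|<E_P<|a|$. The path follows the circle $|\zeta|=E_P$ clockwise from the point $-E_P\in\Delta$. By Lemma \ref{lem-arc}(d), this circle meets $\mathcal{A}$ at $\zeta_P$. It meets $\mathcal{A}$ at exactly one more point $\zeta'$, located after $\zeta_0$, if $E_P<b$, and at no other point if $E_P\ge b$.

The origin is inside $\Delta$, so $\arg\zeta$ decreases along $\mathcal{A}$. The circle therefore stays in $\Delta$ until it reaches $\zeta_P$. It next crosses the ray through $\zeta_0$, at a point outside $\overline\Delta$. Hence it lies outside $\overline\Delta$ from $\zeta_P$ up to $\zeta'$, or up to the real axis if there is no $\zeta'$. If $E_P<b$, the path continues from $\zeta'$ along $\mathcal{A}$ to $b$. If $E_P\ge b$, it stays on the circle and ends at the real point $E_P$.

In each case the two rules above give
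\begin{equation}\label{max}
\Phi_P(\zeta)<\Phi_P(\zeta_P)\qquad\mbox{for all }\zeta\in\Gamma\setminus\{\zeta_P\}.
\end{equation}

\paragraph*{The phase at the beginning of the path}
We show that $\Theta<\pi$ there.

If $a>0$, then $r\to1$ uniformly as $\zeta\to a$, by Lemma \ref{lem-arc}(b). Hence $\Theta\to\sqrt a\,P<\pi$.

If $a=0$, then $R_{\min}^2=D^2/E$ by \eqref{turn}. Since $\arg\zeta\to\pi/N$,
\[
\Theta\le\frac{PE}{D}=\frac{P\sqrt E}{\cos(\frac12\arg\zeta)}\to0 .
\]

If $a<0$, then $E<|a|$ is constant near the beginning of $\Gamma$, while $D\to0$. The equation $U(R_{\min})=E$ implies $|a|(1-R_{\min}^2)\le E$. Therefore $\Theta\le DP/(1-E/|a|)\to0$.

\paragraph*{The phase at the end of the path}
We show that $\Theta>\pi$ there. If $\Gamma$ ends at $b$, then $r\to1$ uniformly and $\Theta\to\sqrt b\,P>\pi$.

The only other possibility is Case 3 with $E_P>b$. Then $u\to0$ and $D\to\sqrt{E_P}>\sqrt b$, and \eqref{Lpm} gives $L_+\to\pi/\sqrt b$. A low interval of length $\ell$ contributes at least $D\ell$ to $\Theta$. A high interval has length $\ell\le\pi/\sqrt b$, and it contributes at least $2\arg\psi_+(\min\{\ell,L_+\}/2)$. This quantity tends to
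\[
2\arg\left(\cos\frac{\sqrt b\,\ell}{2}+i\sqrt{\frac{E_P}{b}}\,\sin\frac{\sqrt b\,\ell}{2}\right)\ge\sqrt b\,\ell ,
\]
where we used $E_P>b$ and $0<\sqrt b\,\ell/2\le\pi/2$. Summing over all intervals gives $\liminf\Theta\ge\sqrt b\,P>\pi$.

\paragraph*{End of the proof}
By continuity there is a point $\zeta\in\Gamma$ with $\Theta(\zeta)=\pi$. From \eqref{trial}, \eqref{max} and Lemma \ref{lem-arc}(a),
\[
\int_0^Pq\,dt\le\Phi_P(\zeta)\le\Phi_P(\zeta_P)=\int_0^Pq_{\zeta_P}\,dt .
\]

Suppose that equality holds. Then $\zeta=\zeta_P$ by \eqref{max}, and every inequality in \eqref{trial} is an equality. By property 3 there are $N$ high intervals of length at least $L_+$ and $N$ low intervals of length at least $L_-$. Their total length is $P=N(L_++L_-)$, so these lengths are exactly $L_+$ and $L_-$. By property 2, $q$ equals $b$ and $a$ on them. Hence $q$ is a translate of $q_{\zeta_P}$. The converse is immediate, and Theorem \ref{th-gap} is proved.

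\end{document}
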